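# The Price of the Last ε: Lexicographic Optimization with Slack in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busatto-Gaston et al. minimize the conditional expected length to a target among the strategies that reach it with maximal probability. We ask how much is gained by sacrificing a fraction $\varepsilon$ of that probability. We answer this, as $\varepsilon\to0$, for every finite Markov decision process (MDP) with real costs. Unless the conditional cost is unbounded below, the gain is either $O(\varepsilon)$ or
$$\frac{\varepsilon}{\lambda}\Big(\log\frac1\varepsilon+(m-1)\log\log\frac1\varepsilon\Big)+O(\varepsilon)$$
for a real $\lambda>0$ and an integer $m\ge1$. For the length objective, the case and both parameters are computable in polynomial time. For positive costs, in the second case, the best gain with $N$ memory states has order $\varepsilon\min(N,\log\frac1\varepsilon)$ for large $N$. For the companion problem of safety and conditional mean payoff, the gain is always $O(\varepsilon)$.

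## 1 Introduction

In Frozen Lake, a robot crosses slippery ice and tries to reach a target without falling into a hole. Busatto-Gaston et al. [8] observed that a strategy maximizing the probability of success can be extremely slow. They gave a pruning algorithm that finds, among all such strategies, one with the least expected length conditioned on success.

This criterion treats the first objective as absolute, although a user would often accept a tiny loss of probability in return for speed. Consider a single state with two actions. The action *try* reaches the target with probability $1/2$ and otherwise stays, and the action *quit* jumps into a hole. The lexicographic optimum always tries and has expected length $2$. Quitting after $n$ failures loses probability $\varepsilon=2^{-n}$ and lowers the conditional length by $n/(2^n-1)\approx\varepsilon\log_2(1/\varepsilon)$. So the exchange rate between probability and time is infinite at the lexicographic optimum.

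In general, let $v(s_0)$ be the maximal probability of reaching the target $T$ from $s_0$, and put
$$L(\varepsilon)=\inf\big\{\mathbb E_\sigma(\mathrm{Cost}\mid\Diamond T):\ \mathbb P_\sigma(\Diamond T)\ge(1-\varepsilon)v(s_0)\big\}.\tag{1}$$
With unit costs, $L(0)$ is the value computed in [8]. We study $\mathrm{Gain}(\varepsilon)=L(0)-L(\varepsilon)$.

**Our contribution.** We first assume that every recurrent behaviour from which $T$ remains reachable has positive mean cost. This is condition (P) below, and it holds for the length. We prune the MDP by probability, then by cost, and then keep only the states from which probability can be sacrificed.

- If the remaining graph has no cycle of positive cost, the gain is $O(\varepsilon)$. Otherwise it has the expansion in the abstract, where $\lambda$ and $m$ describe the heaviest cost tail among lexicographically optimal strategies (Theorem 1).
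- For integer costs written in unary, $e^\lambda$ and $m$ are computable exactly in polynomial time (Theorem 2).
- In the logarithmic case, order $\log(1/\varepsilon)$ memory states are necessary and sufficient to obtain the order of the gain (Theorem 3).

We then remove (P). The only additional possibility is that $L(\varepsilon)=-\infty$ for all $\varepsilon>0$ (Theorem 4). Finally, no logarithm appears for the second pair of objectives in [8] (Theorem 5).

The main obstacle is that a strategy may stall on purpose, so that the runs it sacrifices are longer. We show that this changes only the $O(\varepsilon)$ term. The choice among lexicographically optimal strategies, in contrast, affects the leading term.

**Related works.** The criterion $L(0)$ also appears in planning with dead ends [13,17]. Slack has been used for lexicographic discounted rewards [18]. It has also been used for a shortest-path criterion that charges failed runs too and is solved by linear programming [9].

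The closest work on conditional expectations is by Baier et al. [5]. They maximize a conditional expected reward without a probability constraint and prove the threshold problem PSPACE-hard. The idea of changing behaviour according to the accumulated cost appears there. With integer weights of both signs, that problem is Skolem-hard [14]. To our knowledge, the behaviour of (1) near $\varepsilon=0$ has not been determined before.

Our tail estimates combine two classical ideas. The first is the Cramér–Lundberg change of measure [3]. The second is the description of the growth of controlled nonnegative matrix products by chains of classes, due to Rothblum and Whittle [16] and Zijm [19]. For unit costs, Lemmas 7 and 8 are essentially instances of that description. Perron eigenvalues also govern reachability on long finite horizons [2]. Our treatment of zero-mean end components follows [4].

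## 2 Preliminaries

### 2.1 Markov decision processes with costs

We fix a finite MDP $\mathcal M=(S,A,P)$, an initial state $s_0$ from which all states are reachable, and a set $T$ of target sinks. Each transition has a real cost $c(s,a,t)$, and $\bar c\ge1$ bounds their absolute values. Strategies may use the history and private randomness. *MD* means memoryless and deterministic.

Let $v(s)$ be the maximal probability of $\Diamond T$ from $s$, and let $Q=\{s\notin T:v(s)>0\}$. We assume $s_0\in Q$. Without loss of generality, states outside $Q$ are sinks of cost zero.

We write $X_n$ for the cost of the first $n$ steps and $\mathrm{len}$ for the time at which $T$ is reached. On $\Diamond T$ we put $\mathrm{Cost}=X_{\mathrm{len}}$. We consider only strategies for which $\mathrm{Cost}\cdot\mathbf 1_{\Diamond T}$ is integrable. These include all finite-memory strategies.

Constants, including those hidden in $O,\Omega,\Theta$, depend on the MDP but never on the strategy. Logarithms are natural unless indicated. Until Section 5.2 we assume:

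> **(P)** Under every MD strategy, every recurrent class contained in $Q$ has positive mean cost.

This holds if all costs are positive. It also holds for arbitrary costs if no strategy can remain in $Q$ forever with positive probability.

### 2.2 Standard facts

We use Perron–Frobenius theory and the basic theory of end components [10,15]. We also use Ville's inequality: a nonnegative supermartingale with initial value $x$ ever reaches $y$ with probability at most $x/y$.

**Fact 1 ([7]).** Consider a finite MDP with terminal states. Suppose that some MD strategy terminates almost surely from every state, and that all nonterminal recurrent classes of MD strategies have positive mean cost. Then the equations $u(s)=\min_a\sum_tP(s,a,t)(c(s,a,t)+u(t))$, with $u=0$ on terminal states, have a solution.

## 3 Cost-Optimal Strategies with Slack

**Problem statement.** Given $\mathcal M$, $s_0$ and $T$, determine $\mathrm{Gain}(\varepsilon)$ up to $O(\varepsilon)$, and find strategies that achieve it to this accuracy.

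### 3.1 Pruning by probability and by cost

**Lemma 1.** There are $\eta,\gamma>0$ such that, from any state and under any strategy, the variable
$$Y=\sup\{\eta n-X_n:\ n\ge0,\text{ and the first } n\text{ steps start in }Q\}$$
satisfies $\mathbb P(Y\ge y)=O(e^{-\gamma y})$. On $\Diamond T$ we have $\mathrm{Cost}\ge\eta\,\mathrm{len}-Y$.

*Proof.* Choose $2\eta$ smaller than every mean cost in (P). Apply Fact 1 to the costs $c-2\eta$, with $S\setminus Q$ terminal, and call the solution $\varphi$. Until $Q$ is left, the increments of $X_n+\varphi(s_n)-\eta n$ are bounded and have conditional mean at least $\eta$. For small $\gamma$, the stopped process $\exp(-\gamma(X_n+\varphi(s_n)-\eta n))$ is therefore a supermartingale. Apply Ville's inequality. ∎

As in [8], let $\mathrm{Opt}(s)$ consist of the actions with $\sum_tP(s,a,t)v(t)=v(s)$. Let $\mathcal M'$ be the MDP on $Q\cup T$ with these actions and probabilities $P'(s,a,t)=P(s,a,t)v(t)/v(s)$.

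Fact 1 applies to $\mathcal M'$. First, an MD strategy that is optimal for reachability from every state terminates in $\mathcal M'$ [8, Corollary 1]. Second, $1/v$ is superharmonic for $P'$, hence constant on each recurrent class. On such a class $P'=P$, so (P) applies.

Multiplying the solution by $v$ gives a function $w$, zero outside $Q$, with
$$w(s)=\min_{a\in\mathrm{Opt}(s)}\sum_tP(s,a,t)\big(c(s,a,t)v(t)+w(t)\big)\qquad(s\in Q).\tag{2}$$
Let $\mathrm{Lex}(s)$ be the set of minimizers. A *Lex strategy* plays only these actions in $Q$. For a strategy $\sigma$ started at $s$, define its *deficit* and its *saving* by
$$\delta(\sigma)=v(s)-\mathbb P_\sigma(\Diamond T),\qquad \Delta(\sigma)=w(s)-\mathbb E_\sigma(\mathrm{Cost}\cdot\mathbf 1_{\Diamond T}).$$

The next lemma is the result of [8], in the form that we need.

**Lemma 2.** Under Lex strategies, the time spent in $Q$ has a uniformly geometric tail, and $\delta=\Delta=0$. Every strategy with $\delta=0$ has $\Delta\le0$.

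*Proof.* Suppose that an MD Lex strategy has a recurrent class in $Q$. There $v$ is harmonic, hence constant. Averaging (2) against the stationary distribution shows that the mean cost is zero, contrary to (P). So Lex actions form no end component in $Q$, which gives the geometric tail.

Under a Lex strategy, $v(s_n)$ and $V_n=X_nv(s_n)+w(s_n)$ are martingales. Letting $n\to\infty$ gives $\delta=\Delta=0$.

If $\delta=0$, then almost surely only Opt actions are played, and $v(s_n)$ is the conditional probability of $\Diamond T$ given the history. So $V_n$ is a submartingale, and
$$\mathbb E(V_n)=\mathbb E(\mathrm{Cost};\ \mathrm{len}\le n)+O\big(n\,\mathbb P(n<\mathrm{len}<\infty)\big).$$
By Lemma 1, $\mathbb E(\mathrm{len};\Diamond T)<\infty$, so the error term tends to zero. Hence $\Delta\le0$. ∎

Thus $L(0)=w(s_0)/v(s_0)$, and every strategy from $s_0$ with $\delta<v(s_0)$ satisfies
$$L(0)-\mathbb E_\sigma(\mathrm{Cost}\mid\Diamond T)=\frac{\Delta(\sigma)-L(0)\delta(\sigma)}{v(s_0)-\delta(\sigma)}.\tag{3}$$

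### 3.2 Leaving the pruned MDP

Let $\theta$ be a stopping time, which may depend on private randomness and on the action about to be played. Suppose that $\sigma$ plays only Lex actions before $\theta$, and that $s_\theta\in Q$ when $\theta<\infty$. Write $\delta_\theta$ and $\Delta_\theta$ for the deficit and saving of the continuation from $s_\theta$. All terms indexed by $\theta$ are zero when $\theta=\infty$.

**Lemma 3.** $\delta(\sigma)=\mathbb E(\delta_\theta)$ and $\Delta(\sigma)=\mathbb E(X_\theta\delta_\theta+\Delta_\theta)$.

*Proof.* Let $\sigma'$ follow $\sigma$ before $\theta$ and a Lex strategy from then on. By Lemma 2 it has deficit and saving zero. The two strategies agree on $\{\theta=\infty\}$. Given the past at a finite $\theta$, the conditional expectation of $\mathrm{Cost}\cdot\mathbf 1_{\Diamond T}$ is $X_\theta v(s_\theta)+w(s_\theta)$ under $\sigma'$. Under $\sigma$ it is $X_\theta(v(s_\theta)-\delta_\theta)+w(s_\theta)-\Delta_\theta$. Subtract, and do the same for the probabilities. ∎

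The ratio $\Delta/\delta$ is unbounded in general, as the introductory example shows. It is bounded, however, if the very first action is not in Lex. This is why stalling does not help.

**Lemma 4.** There is a constant $D$ such that $\Delta(\sigma)\le D\,\delta(\sigma)$ whenever $\sigma$ starts at some $s\in Q$ with an action $a\notin\mathrm{Lex}(s)$.

*Proof.* Lemma 1 gives a uniform bound $\Delta\le\max|w|+\sup\mathbb E(Y)$. It therefore suffices to show that $\Delta(\sigma)\le0$ whenever $\delta(\sigma)$ is below some positive constant.

We first claim that, for arbitrary strategies $\sigma_j$ from a fixed state,
$$\delta(\sigma_j)\to0\quad\Longrightarrow\quad\limsup_j\Delta(\sigma_j)\le0.\tag{4}$$
Suppose instead that $\Delta(\sigma_j)\ge\xi>0$ for all $j$. By Lemma 1, $\mathbb E_{\sigma_j}(\mathrm{len};\Diamond T)$ is bounded. Hence $\mathbb P_{\sigma_j}(n<\mathrm{len}<\infty)=O(1/n)$, uniformly in $j$.

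Pass to a subsequence whose action distributions converge at every history, and call the limit $\sigma_\infty$. Probabilities of finite paths converge, so the uniform tail bound gives $\delta(\sigma_\infty)=0$. The same bound, with the uniform bound on $\mathbb E(Y^2)$, gives $\mathbb E_{\sigma_j}(Y;\Diamond T)\to\mathbb E_{\sigma_\infty}(Y;\Diamond T)$. Fatou's lemma, applied to $\mathrm{Cost}+Y\ge0$ on the finite paths to $T$, now gives $\Delta(\sigma_\infty)\ge\xi$. This contradicts Lemma 2 and proves (4).

If $a\notin\mathrm{Opt}(s)$, then $\delta(\sigma)\ge v(s)-\sum_tP(s,a,t)v(t)>0$, so small deficits do not occur. Otherwise $a$ exceeds the minimum in (2) by some $\beta>0$. Let $\delta_t$ and $\Delta_t$ refer to the continuation from the successor $t$. Then
$$\delta(\sigma)=\sum_tP(s,a,t)\delta_t,\qquad\Delta(\sigma)=-\beta+\sum_tP(s,a,t)\big(c(s,a,t)\delta_t+\Delta_t\big).$$
If $\delta(\sigma)$ is small, so is every $\delta_t$. By (4), $\Delta(\sigma)$ is then negative. ∎

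Call $s\in Q$ *fragile* if it is reachable from $s_0$ by Lex actions and some strategy from $s$ has positive deficit. Let $Z$ be the set of fragile states. Let $G$ be the graph on $Z$ whose edges are the transitions of Lex actions.

On a Lex path from $s_0$, every state preceding a fragile state is fragile. So such a path never returns to $Z$ after leaving it, and all of $Z$ is reachable from $s_0$ in $G$.

Take $\theta$ to be the first time at which a non-Lex action is played. Since $\delta_\theta>0$ implies $s_\theta\in Z$, Lemmas 3 and 4 give, for every strategy from $s_0$ and every $k\ge0$,
$$\Delta(\sigma)\le\mathbb E(X_\theta\delta_\theta)+D\delta(\sigma)\le(k+D)\delta(\sigma)+\mathbb E\big((X_\theta-k)^+;\ s_\theta\in Z\big).\tag{5}$$

### 3.3 The heaviest tail of an optimal strategy

In this subsection, $G$ contains a cycle of positive cost.

A *class* is a set $K\subseteq Z$, with a choice of actions $\kappa(s)\in\mathrm{Lex}(s)$, whose transitions inside $K$ form a strongly connected graph with at least one edge. Let $\rho_K(x)$ be the spectral radius of
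$$\big(P(s,\kappa(s),t)\,e^{x\,c(s,\kappa(s),t)}\big)_{s,t\in K}.$$
By Lemma 2, $\rho_K(0)<1$. A simple cycle of positive cost is a class for which $\rho_K(x)\to\infty$. We may therefore define
$$\lambda=\min\{x>0:\rho_K(x)=1\text{ for some class }K\}.$$
All classes satisfy $\rho_K(\lambda)\le1$, and we call $K$ *critical* if equality holds. For unit costs, $e^{-\lambda}=\max_K\rho_K(0)$.

A class $K$ *leaks to* $t\in Z\setminus K$ if one of its chosen actions leads to $t$ with positive probability. A *chain* is a sequence of critical classes in which each class but the last leaks to a state from which the next is reachable in $G$. Let $m(s)$ be the largest number of classes in a chain whose first class is reachable from $s$, or $0$ if there is none. Put $m=m(s_0)\ge1$. These numbers are finite by the following lemma.

**Lemma 5.** If a critical class $K$ leaks to $t$, then $K$ is not reachable from $t$ in $G$.

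*Proof.* Otherwise, add to $K$ a shortest path from $t$ to $K$. The matrix of $K$ is a proper principal submatrix of the irreducible matrix of the new class. That class then has spectral radius greater than $1$ at $\lambda$, which is impossible. ∎

For a function $h$ on a subset of $Z$, extended by zero, write
$$B_x^ah(s)=\sum_tP(s,a,t)e^{xc(s,a,t)}h(t).$$
Inequalities involving $B_x^a$ are meant for all $a\in\mathrm{Lex}(s)$.

**Lemma 6.** Let $U\subseteq Z$, $x\ge0$ and $r>0$. Suppose that every class $K\subseteq U$ has $\rho_K(x)\le r$, and that no such class with $\rho_K(x)=r$ leaks to a state of $U$. Then some $h:U\to[1,\infty)$ satisfies $B_x^ah\le rh$ on $U$.

*Proof.* Divide the weights by $r$, so that $r=1$. Consider a set $E\subseteq U$, with a choice $\pi$ of Lex actions on $E$, whose matrix on $E$ has spectral radius below $1$. Its *value* is the unique $h$ with $h=1$ on $U\setminus E$ and $h=B_x^\pi h$ on $E$. Among such pairs with $h\ge1$, which include $E=\emptyset$, choose one maximizing $\sum_sh(s)$.

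Suppose that $B_x^ah(s)>h(s)$. Put $E'=E\cup\{s\}$, and let $\pi'$ choose $a$ at $s$ and agree with $\pi$ elsewhere. Then $B_x^{\pi'}h\ge h$ on $E'$, strictly at $s$. Let $J$ be the matrix of $\pi'$ on $E'$.

If $J$ had spectral radius at least $1$, it would have an irreducible block $K$ of radius exactly $1$, necessarily containing $s$. Since $K$ does not leak into $U$, this block maps $h|_K$ to a vector at least $h|_K$, and strictly larger at $s$. Multiplying by its positive left Perron vector gives a contradiction.

So $J$ has radius below $1$. On $E'$, the new value exceeds $h$ by $(I-J)^{-1}(B_x^{\pi'}h-h)$, which is nonnegative and nonzero. This contradicts maximality. ∎

Let $\mathrm{Hit}(y)$ be the event that $s_n\in Z$ and $X_n\ge y$ for some $n$.

**Lemma 7.** For $y\ge1$, every Lex strategy from $s_0$ has $\mathbb P(\mathrm{Hit}(y))=O(y^{m-1}e^{-\lambda y})$.

*Proof.* Let $U_j=\{s\in Z:m(s)=j\}$ and $U_+=Z\setminus U_0$. The function $m(\cdot)$ does not increase along edges. For $j\ge1$, a critical class in $U_j$ cannot leak into $U_j$, as this would give a chain of $j+1$ classes. Lemma 6 therefore yields $h_j\ge1$ on $U_j$ with $B_\lambda^ah_j\le h_j$.

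Set $H=y^{j-1}h_j$ on $U_j$ for $j\ge1$, and $H=0$ on $U_0$. Transitions to lower levels contribute a relative amount $O(1/y)$. So, for a constant $b>0$,
$$B_\lambda^aH\le(1+b/y)H.$$

Lemma 6 also gives $r<1$ and $H_0\ge1$ on $Z$ with $B_0^aH_0\le rH_0$. For large $y$, put $u=b/(y\log(1/r))<1$ and $W=H^{1-u}H_0^u$. By Hölder's inequality,
$$B_{(1-u)\lambda}^aW\le(1+b/y)\,r^u\,W\le W.$$
Hence $e^{(1-u)\lambda X_n}W(s_n)$ is a nonnegative supermartingale. Moreover $W\ge1$ on $U_+$, $W(s_0)=O(y^{m-1})$, and $uy$ is constant.

Let $X^*$ be the maximum of $X_n$ over the times spent in $U_+$. Ville's inequality gives
$$\mathbb P(X^*\ge y)=O\big((1+y^+)^{m-1}e^{-\lambda y}\big).\tag{6}$$
After enlarging the constant, (6) holds for all real $y$.

The set $U_0$ contains no critical class. By continuity, Lemma 6 applies to it with $r=1$ and some $x=\lambda'>\lambda$. So, from any state of $U_0$, the cost rises by $z$ inside $Z$ with probability $O(e^{-\lambda'z})$.

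When the run leaves $U_+$, its cost is at most $X^*+\bar c$. Splitting according to the least integer $i\ge0$ with $X^*\ge y-\bar c-i$ gives
$$\mathbb P(\mathrm{Hit}(y))\le\sum_{i\ge0}O(e^{-\lambda'i})\,\mathbb P(X^*\ge y-\bar c-i).$$
The claim follows from (6) and $\lambda'>\lambda$. ∎

**Lemma 8.** There is an MD Lex strategy $\pi$ with $\mathbb P_\pi(\mathrm{Hit}(y))=\Omega(y^{m-1}e^{-\lambda y})$ as $y\to\infty$.

*Proof.* Fix a chain $K_1,\dots,K_m$. For $i<m$, let it use the leak from $p_i\in K_i$ to $t_i$, and put $t_0=s_0$. Take a shortest path in $G$ from $t_{i-1}$ to $K_i$, ending at $u_i$. By Lemma 5, the classes and the paths without their endpoints $u_i$ are pairwise disjoint. So one MD Lex strategy $\pi$ agrees with all of them.

Let $h_i$ be the right Perron vector of $K_i$ at $\lambda$. Then $\tilde P_i(s,t)=P_\pi(s,t)e^{\lambda c(s,\pi(s),t)}h_i(t)/h_i(s)$ is an irreducible stochastic matrix on $K_i$. Every path $\omega$ inside $K_i$ satisfies
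$$P_\pi(\omega)\,e^{\lambda c(\omega)}=\Theta\big(\tilde P_i(\omega)\big).\tag{7}$$

Put $\ell=\lfloor y/(2m\bar c)\rfloor$. For $i<m$, sum $\tilde P_i(\omega)$ over the paths from $u_i$ to $p_i$ of length at most $\ell$. The sum is the expected number of visits to $p_i$ in $\ell$ steps, which is $\Omega(y)$.

Concatenate these paths with the leaks and the fixed connecting paths. This gives a prefix-free family $\mathcal F$ of paths from $s_0$ to $u_m$. For large $y$, each has cost less than $y$, and by (7),
$$\sum_{\omega\in\mathcal F}P_\pi(\omega)e^{\lambda c(\omega)}=\Omega(y^{m-1}).\tag{8}$$

The stationary mean cost of $\tilde P_m$ is positive. Indeed, $\lambda$ times this mean equals the stationary mean of $\log(\tilde P_m/P_\pi)$. That is an average of relative entropies, and it is positive because some row of $P_\pi$ has mass less than $1$ on $K_m$.

Thus, under $\tilde P_m$, the cost almost surely rises by any prescribed $z>0$, with overshoot at most $\bar c$. By (7), under $\pi$ it does so inside $K_m$ with probability $\Omega(e^{-\lambda z})$. Take $z=y-c(\omega)$ and sum over $\mathcal F$ using (8). ∎

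### 3.4 Giving up at the right time

Let $\tau$ be an MD strategy that minimizes the probability of $\Diamond T$ from every state. From fragile states, its deficit is at least some $\delta_{\min}>0$ and its saving is finite. Put
$$k(\varepsilon)=\frac1\lambda\Big(\log\frac1\varepsilon+(m-1)\log\log\frac1\varepsilon\Big),\qquad\text{so that}\qquad k(\varepsilon)^{m-1}e^{-\lambda k(\varepsilon)}=\Theta(\varepsilon).$$

> **Algorithm 1**
>
> 1. Compute $v$ and Opt, then $w$ and Lex, then $Z$ and $G$.
> 2. If $G$ has no cycle of positive cost, return any Lex strategy.
> 3. Compute $\lambda$, $m$ and the strategy $\pi$ of Lemma 8. Put $y=k(\varepsilon)-b$ for a sufficiently large constant $b$.
> 4. Return the following strategy. Play $\pi$. At the first time when $s_n\in Z$ and $X_n\ge y$, switch permanently to $\tau$ with probability $q$. Here $q$ is chosen so that the deficit is $\varepsilon v(s_0)$.

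**Theorem 1.** Assume (P), and let $\varepsilon\to0$.

1. If $G$ has no cycle of positive cost, then $\mathrm{Gain}(\varepsilon)=O(\varepsilon)$.
2. Otherwise,
$$\mathrm{Gain}(\varepsilon)=\frac\varepsilon\lambda\Big(\log\frac1\varepsilon+(m-1)\log\log\frac1\varepsilon\Big)+O(\varepsilon).$$

In both cases, the strategy of Algorithm 1 satisfies the constraint in (1) and is within $O(\varepsilon)$ of $L(\varepsilon)$.

*Proof.* In the first case, paths in $G$ have cost at most $|Z|\bar c$. Taking this value for $k$ in (5) gives $\Delta=O(\delta)$, and (3) concludes.

In the second case, let $\delta(\sigma)\le\varepsilon v(s_0)$ and $k=k(\varepsilon)$. Before the time $\theta$ in (5), $\sigma$ agrees with a Lex strategy. So Lemma 7 bounds the last term of (5) by
$$O\Big(\int_k^\infty y^{m-1}e^{-\lambda y}\,dy\Big)=O(\varepsilon).$$
Hence $\Delta(\sigma)\le k\varepsilon v(s_0)+O(\varepsilon)$. Since $k\varepsilon^2=O(\varepsilon)$, equation (3) gives $\mathrm{Gain}(\varepsilon)\le k\varepsilon+O(\varepsilon)$.

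For the lower bound, Lemma 8 lets us choose $b$ so that $\delta_{\min}\mathbb P_\pi(\mathrm{Hit}(y))\ge\varepsilon v(s_0)$ for all small $\varepsilon$. By Lemma 3, the required $q\in(0,1]$ exists.

Let $\theta$ now be the switching time. Then $X_\theta\ge y$ when $\theta<\infty$, and $\mathbb P(\theta<\infty)\le\varepsilon v(s_0)/\delta_{\min}$. Lemma 3 gives $\Delta\ge y\varepsilon v(s_0)-O(\varepsilon)$. By (3), this strategy gains at least $k\varepsilon-O(\varepsilon)$. ∎

One might hope to recover the lexicographic optimum by paying a large enough bonus for success. This works only in the first case.

**Corollary 1.** Assume (P). The lexicographically optimal strategies maximize $\mathbb E((\xi-\mathrm{Cost})\mathbf 1_{\Diamond T})$ for some real $\xi$ if and only if $G$ has no cycle of positive cost.

*Proof.* A strategy improves on them by $\Delta-\xi\delta$. In the first case $\Delta=O(\delta)$. In the second, the strategies of Algorithm 1 have $\Delta/\delta\to\infty$. ∎

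**Theorem 2.** Assume (P), rational probabilities, and integer costs written in unary. In polynomial time one can decide which case of Theorem 1 holds. In the second case one can also compute $m$, $\pi$ and the algebraic number $e^\lambda$ in polynomial time.

*Proof.* Steps 1 and 2 of Algorithm 1 require only linear programming and graph algorithms.

We find $z=e^\lambda$ by bisection and root separation, much as in [1]. Each $\rho_K$ is log-convex [12]. So a rational $z'\ge1$ is below $z$ exactly when all classes have $\rho_K(\log z')<1$. By Lemma 6, this is equivalent to the feasibility of the linear system
$$h\ge0,\qquad 1+B^a_{\log z'}h\le h\quad\text{on }Z.$$

The characteristic equation of a critical class makes $z$ a root of a nonzero integer polynomial of polynomial degree and bit size. Given such bounds and an approximation to polynomially many bits, the minimal polynomial of $z$ can be recovered in polynomial time [11].

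For each strongly connected component $C$ of $G$, consider the polytope of probability vectors $\mu$ on the pairs $(s,a)$, with $s\in C$ and $a\in\mathrm{Lex}(s)$, that satisfy
$$\sum_a\mu(t,a)=\sum_{s,a}\mu(s,a)P(s,a,t)z^{c(s,a,t)}\qquad(t\in C).$$
Lemmas 5 and 6 give $h\ge1$ on $C$ with $B^a_\lambda h\le h$. Multiplying by $h(s)$ turns these vectors into stationary flows of the substochastic MDP with probabilities $P(s,a,t)z^{c(s,a,t)}h(t)/h(s)$. Extreme stationary flows are those of recurrent classes of MD strategies [15]. Hence the supports of the vertices are exactly the critical classes in $C$.

Linear programs over $\mathbb Q(z)$ can be solved in time polynomial in their size and the degree of $z$ [6]. We can therefore find every pair $(s,a)$ that belongs to a critical class, together with such a class.

Now process the components in reverse topological order. On $C$, the value $m(\cdot)$ is the maximum of $0$ and the following numbers:

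- $m(t)$, for each edge of $G$ from $C$ to $t\notin C$;
- $1$, if $C$ contains a critical pair;
- $1+m(t)$, for each successor $t\in Z\setminus C$ of a critical pair of $C$.

Tracing the maxima gives a longest chain, and hence $\pi$. ∎

## 4 Examples

**A Frozen Lake.** We use the dynamics of [8]. The robot chooses a direction that is not a wall. That direction has weight $10$, and each perpendicular direction that is not a wall has weight $1$. Consider a corridor with $j$ junctions, each having a hole on one side and a dead end on the other. For $j=3$:

```
# # H # H # H # #
# S . . . . . T #
# # . # . # . # #
# # # # # # # # #
```

Here $v(s_0)=1$. At a junction, the only Opt action points into the dead end. It moves forward with probability $1/12$, and otherwise the robot is back at the junction two steps later. Thus $L(0)=24j$.

All frozen cells other than the target are fragile. Each junction forms a class with its dead end and the preceding cell, with $\rho_K(x)=e^x\sqrt{11/12}$. These $j$ classes form a chain, so
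$$L(\varepsilon)=24j-\frac{2\varepsilon}{\log(12/11)}\Big(\log\frac1\varepsilon+(j-1)\log\log\frac1\varepsilon\Big)+O(\varepsilon).$$
In particular, every value of $m$ occurs on a Frozen Lake.

**The error term need not converge.** In the introductory example, every strategy has $\mathbb P(\mathrm{len}=i)\le2^{-i}$. It is therefore optimal to keep the shortest runs. For $\varepsilon=u2^{-n}$ with $u\in[1/2,1]$, direct summation gives
$$\mathrm{Gain}(\varepsilon)=\frac{\varepsilon\,(n-1+1/u)}{1-\varepsilon}.$$
So $\mathrm{Gain}(\varepsilon)/\varepsilon-\log_2(1/\varepsilon)=\log_2u-1+1/u+o(1)$. This vanishes in the limit for $u=1$ but not for $u=3/4$. The $O(\varepsilon)$ in Theorem 1 thus cannot in general be replaced by a constant times $\varepsilon$ plus $o(\varepsilon)$.

**Ties matter.** Add an initial choice between that example and a deterministic route of length $2$, with *quit* available along the way. Both choices are lexicographically optimal. Committing to the deterministic route gains only $O(\varepsilon)$, whereas the random one gains $\varepsilon\log_2(1/\varepsilon)+O(\varepsilon)$.

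## 5 Bounded Memory and Arbitrary Costs

### 5.1 Bounded memory

Let $\mathrm{Gain}_N(\varepsilon)$ be $L(0)$ minus the infimum in (1) over strategies with at most $N$ memory states. Both actions and memory updates may be randomized, with probabilities depending on $\varepsilon$.

**Theorem 3.** Assume (P). Then $\mathrm{Gain}_N(\varepsilon)=O(N\varepsilon)$, uniformly in $N\ge1$ and $\varepsilon\le1/2$. If $G$ has a cycle of positive cost, there are $N_0$ and $\varepsilon_0>0$ such that, uniformly in $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$,
$$\mathrm{Gain}_N(\varepsilon)=\Theta\big(\varepsilon\min(N,\log\tfrac1\varepsilon)\big).$$

*Proof.* Let $\theta$ be the first time of a non-Lex action. Consider the Markov chain on pairs of a state in $Q$ and a memory state, killed after time $\theta$ or on leaving $Q$. Let $x_0$ be its initial pair, and let $\Gamma(x,x')$ be the expected number of visits to $x'$ from $x$. By Lemma 2, $\Gamma(x,x)=O(1)$, independently of $N$.

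Put $F(x)=\mathbb E_x(\delta_\theta)$, so that $F(x_0)=\delta(\sigma)$. The Markov property gives
$$\mathbb E\big((\theta+1)\delta_\theta\big)=\sum_x\Gamma(x_0,x)F(x)=\sum_x\Gamma(x,x)\,\mathbb P(\text{visit }x)\,F(x).$$
For every $x$ we have $\mathbb P(\text{visit }x)F(x)\le F(x_0)$. There are at most $N|Q|$ pairs, so the sum is $O(N\delta(\sigma))$.

Since $X_\theta\le\bar c\,\theta$, the first inequality of (5) gives $\Delta=O(N\delta)$. Together with (3) and Theorem 1, this proves both upper bounds.

For the lower bound, fix a cycle of positive cost in $G$ and a path to it. Try to follow the path and then $j$ laps of the cycle, reverting to an MD Lex strategy after any deviation. On completion, switch to $\tau$ with probability $q$. This uses $O(j+1)$ memory states. Completion has probability at least $e^{-O(j+1)}$, and its cost is $\Omega(j)-O(1)$.

Take $j=\lfloor b\min(N,\log\frac1\varepsilon)\rfloor$ for a small constant $b>0$. The memory bound is then met, and $q$ can be chosen to make the deficit $\varepsilon v(s_0)$. By Lemma 3 and (3), the gain is $(\Omega(j)-O(1))\varepsilon$. This suffices for large $N_0$ and small $\varepsilon_0$. ∎

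### 5.2 Arbitrary costs

We now drop (P).

**Theorem 4.** For every finite MDP with real costs and $s_0\in Q$, exactly one of the following holds.

1. $L(\varepsilon)=-\infty$ for all $\varepsilon\in(0,1)$.
2. $L(0)$ is finite and $\mathrm{Gain}(\varepsilon)=O(\varepsilon)$.
3. $L(0)$ is finite and the expansion of Theorem 1(2) holds for some $\lambda>0$ and integer $m\ge1$.

*Proof.* Call an end component in $Q$ *divergent* if some strategy inside it almost surely achieves $\liminf X_n=-\infty$.

Suppose that one exists. With probability $\varepsilon$, try to follow a fixed path to it, and stay there until the cost drops below $-j$. Afterwards, and in all other situations, play an MD strategy that is optimal for reachability. The constraint in (1) holds, and the conditional cost tends to $-\infty$ as $j\to\infty$. This is case 1.

Suppose that none exists. Then the minimal mean cost of every maximal end component in $Q$ is nonnegative. The average-cost optimality equation [15] gives a potential $\varphi$ on each of them such that
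$$c'(s,a,t)=c(s,a,t)+\varphi(t)-\varphi(s)$$
has nonnegative expectation for each of its state-action pairs. Put $\varphi=0$ elsewhere. Replacing $c$ by $c'$ shifts the cost of every successful run by the same constant.

Call one of these pairs *tight* if its expected $c'$-cost is zero. Let $F_1,\dots,F_r$ be the maximal end components made of tight pairs. Under uniformly random play in $F_i$, the accumulated $c'$-cost is a martingale with bounded increments. If some transition of $F_i$ had $c'\ne0$, this martingale would almost surely fail to converge. It would then be almost surely unbounded below, making $F_i$ divergent. Hence $c'=0$ on every $F_i$.

Collapse each $F_i$ to one state. Its actions are the pairs $(s,a)$ with $s$ in $F_i$ that do not belong to $F_i$, and a new action leading to a losing sink, which represents staying forever. Inside $F_i$, any state can be reached almost surely at no cost. So this standard construction [4,10] preserves the achievable joint laws of success and cost on success.

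A recurrent class of the collapsed MDP from which $T$ is reachable lifts to an end component in $Q$. Its pairs therefore have nonnegative expected cost. If its mean cost were zero, they would all be tight, contradicting the maximality of the $F_i$. So the collapsed MDP satisfies (P), and Theorem 1 gives case 2 or case 3. ∎

## 6 Safety and Expected Mean Payoff

The second problem of [8] has a set $\mathrm{Bad}$ of sinks and rewards bounded in absolute value by $\bar R$. In this section, $v(s)$ is the maximal probability of $\mathrm{Safe}=\Box\neg\mathrm{Bad}$, and Opt is defined from this $v$. We assume $v(s_0)>0$. The secondary objective is
$$\mathrm{MP}(\sigma)=\liminf_n\tfrac1n\,\mathbb E_\sigma(\mathrm{Rew}_n\mid\mathrm{Safe}),$$
where $\mathrm{Rew}_n$ is the total reward of the first $n$ steps. Let $\alpha$ be the least positive value of $v(s)-\sum_tP(s,a,t)v(t)$, or $1$ if there is none.

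**Theorem 5.** If $\varepsilon<1$ and $\mathbb P_\sigma(\mathrm{Safe})\ge(1-\varepsilon)v(s_0)$, then $\mathrm{MP}(\sigma)$ exceeds the lexicographically optimal value by at most $\bar R(1+2/\alpha)\varepsilon$.

*Proof.* Let $\theta$ be the first time of a non-Opt action. The supermartingale $v(s_n)$ loses at least $\alpha$ in conditional expectation at that step. So $\mathbb P(\theta<\infty)\le\varepsilon v(s_0)/\alpha$.

Let $\sigma'$ follow $\sigma$ before $\theta$ and play Opt actions from then on. Every strategy that plays only Opt actions is optimal for safety [8, Theorem 2], so $\sigma'$ is optimal.

Put $f=\mathrm{Rew}_n/n$. The two strategies agree on $\{\theta=\infty\}$, so their expectations of $f\mathbf 1_{\mathrm{Safe}}$ differ by at most $2\bar R\varepsilon v(s_0)/\alpha$. Dividing by $v(s_0)$ rather than by $\mathbb P_\sigma(\mathrm{Safe})$ introduces a further error of at most $\bar R\varepsilon$. Both bounds are uniform in $n$. ∎

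## 7 Discussion

The two problems of [8] are solved by almost identical algorithms, but they respond differently to slack. Mean payoff is bounded, so sacrificing a set of runs changes it in proportion to their probability. Length is unbounded, and a strategy with a clock can sacrifice precisely the longest runs. The resulting gain is determined by a tail that the lexicographic criterion itself ignores.

Our estimates concern a fixed MDP as $\varepsilon\to0$. We have not bounded how small $\varepsilon$ must be, in terms of the size of the MDP, for the leading term to dominate. We also leave open whether $m$ can be computed in polynomial time when costs are written in binary, since $e^\lambda$ may then have exponential degree.
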